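\documentclass[9pt,conference]{IEEEtran}

\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}

\newtheorem{prop}{Proposition}

\begin{document}

\title{A direct proof that order preserving, dimension reducing encoders do not vanish at zero}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\section*{Abstract}
Recommender systems often compress user and item vectors with an encoder before comparing them. Susman proved that an encoder cannot send zero to zero if it (1) lowers the dimension, (2) preserves every user's dot product ordering of the items, and (3) sends non-zero vectors to non-zero vectors. This work gives a direct, four-sentence proof of that result, with no auxiliary lemma. The idea is that the encoder must give zero the same representation as some non-zero input. The same idea shows that properties (1) and (2) already force the encoder to be constant, whichever latent activation is used.

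\section{Introduction}
A basic question in the design of a recommender system is how much of a ranking can survive compression. For finitely many items, the embedding dimension limits the rankings that dot products can express [Ohsaka, Weller]. For a continuum of items, maps that preserve comparisons of distances are known to be rigid [Arias-Castro]. The closest work to ours is [Susman], which lists three properties that one might ask of an encoder $f$, proves that they imply $f(0)\neq0$, and on that basis recommends $sigmoid$-like latent activations. Its proof, the only one we know of, first places the image of $f$ in a hyperplane. It then deduces that $f$ would preserve orthogonality if $f(0)$ were zero, and rules this out with a lemma on the linear independence of the image of an orthogonal basis. In this work, we replace those steps by finding a vector $z\neq0$ with $f(0)=f(z)$. Two ingredients are borrowed. The observation that preserving weak inequalities also preserves ties comes from [Susman]. Showing that a vector in the span of the image vanishes, by testing it against the image, is the textbook way to prove that inner product preserving maps are linear.

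\section{Desired mathematical behavior}
We model the encoder as an arbitrary function $f:\mathbb{R}^n\to\mathbb{R}^m$, with no continuity or linearity assumed. The hypotheses of Proposition 1 of [Susman] are the following.

\vspace{0.1 in}
\begin{enumerate}
\item $m<n$.

The latent space has smaller dimension than the input space.

\item For all $x,u,v\in\mathbb{R}^n$,
$$\langle x,u\rangle\leq\langle x,v\rangle\implies\langle f(x),f(u)\rangle\leq\langle f(x),f(v)\rangle.$$

A user $x$ who scores item $v$ at least as highly as item $u$ still does so after encoding. An equality is a pair of opposite inequalities, so ties are preserved:
\begin{equation}\label{eq:ties}
\langle x,u\rangle=\langle x,v\rangle\implies\langle f(x),f(u)-f(v)\rangle=0.
\end{equation}

\item $f(x)\neq0$ for every $x\neq0$.

No non-zero input is erased.
\end{enumerate}

\section{Results}
\begin{prop}[Susman]
If $f:\mathbb{R}^n\to\mathbb{R}^m$ has properties 1, 2 and 3, then $f(0)\neq0$.
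\end{prop}

\begin{proof}
The span $V$ of $Im(f)$ has dimension at most $m$, so it is spanned by some $f(u_1),\dots,f(u_m)$, not necessarily distinct. Since $m<n$, some $z\neq0$ is orthogonal to $u_1,\dots,u_m$. Then $\langle u_i,z\rangle=\langle u_i,0\rangle$, and Eq.~\ref{eq:ties} gives
$$\langle f(u_i),f(z)-f(0)\rangle=0\quad\text{for every }i.$$
Thus $f(z)-f(0)$ both lies in $V$ and is orthogonal to $V$, and so $f(0)=f(z)\neq0$.
\end{proof}

\vspace{0.1 in}
In the language of recommendation, the scores that $m$ well chosen users give to an item determine its encoding, and $m$ users are too few to distinguish every item from zero. The proof uses property 2 once and property 3 at a single vector. It needs no hyperplane identity, no orthogonal basis, no computation with linear combinations, and no argument by contradiction.

Proposition 1 is now fully proved. Its argument also identifies all of the functions to which it applies.

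\begin{prop}
If $f:\mathbb{R}^n\to\mathbb{R}^m$ has properties 1 and 2, then $f$ is constant.
\end{prop}

\begin{proof}
Take $V$, $u_i$ and $z$ as above; their choice did not use property 3. For $x\in\mathbb{R}^n$ and $t\in\mathbb{R}$ we have $\langle u_i,x+tz\rangle=\langle u_i,x\rangle$. By Eq.~\ref{eq:ties}, the vector $f(x+tz)-f(x)\in V$ is orthogonal to $V$, and so
\begin{equation}\label{eq:shift}
f(x+tz)=f(x).
\end{equation}
Now let $x,y\in\mathbb{R}^n$. Since $z\neq0$, we can choose $x'\in\{x,x+z\}$ with $\langle x',z\rangle\neq0$. Put
$$y'=y-\frac{\langle x',y\rangle}{\langle x',z\rangle}\,z,$$
so that $\langle x',y'\rangle=0=\langle x',0\rangle$. Then
$$\langle f(x),f(y)-f(0)\rangle\overset{\text{Eq.~\ref{eq:shift}}}{=}\langle f(x'),f(y')-f(0)\rangle\overset{\text{Eq.~\ref{eq:ties}}}{=}0.$$
As $x$ was arbitrary, $f(y)-f(0)\in V$ is orthogonal to $V$, and so $f(y)=f(0)$.
\end{proof}

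\vspace{0.1 in}
Conversely, every constant function has property 2. For $m<n$, the functions with all three properties are therefore exactly the non-zero constants. The identity map shows that neither proposition extends to $m=n$.

This bears on the choice of latent activation. A $sigmoid$ latent layer does guarantee that $f$ vanishes nowhere. However, by Proposition 2, a dimension reducing encoder with property 2 gives every item the same score, whether its activation is $sigmoid$, $ReLU$ or $tanh$.

\section{Conclusion}
We proved Susman's result by finding a non-zero input that the encoder cannot distinguish from zero. The encoder ignores that direction at every point, and this forces it to be constant. Both statements concern exact preservation of order, including ties, on all of $\mathbb{R}^n$. They do not rule out useful encoders that preserve rankings approximately, or only on a given data set, and those are natural settings for a further theoretical comparison of latent activations.

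\begin{thebibliography}{Arias-Castro}

\bibitem[Arias-Castro]{AriasCastro}
E. Arias-Castro, C. Berenfeld, and D. Kane, ``Theoretical foundations of ordinal multidimensional scaling, including internal and external unfolding,'' arXiv:2310.00211, 2023.

\bibitem[Ohsaka]{Ohsaka}
N. Ohsaka and R. Togashi, ``Curse of `low' dimensionality in recommender systems,'' arXiv:2305.13597, 2023.

\bibitem[Susman]{Susman}
A. Susman, ``Theoretically informed selection of latent activation in autoencoder based recommender systems,'' arXiv:2411.04315, 2024.

\bibitem[Weller]{Weller}
O. Weller, M. Boratko, I. Naim, and J. Lee, ``On the theoretical limitations of embedding-based retrieval,'' arXiv:2508.21038, 2025.

\end{thebibliography}

\end{document}
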